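# Gaussian Processes Conditioned on Their Maximizer: How Random Is the Near-Optimality Dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret bounds of adaptive discretization algorithms for Gaussian Process (GP) bandits depend on the near-optimality dimension of the sample path, which is a random variable. In this paper, its randomness is shown to come entirely from the location of the maximizer. The reason is that the law of a continuous GP, conditioned on the exact location of its maximum, is log-concave. This requires no smoothness, Markov property or entropy bound. For Hölder processes with stationary increments, the dimension is then computed from the variance of second differences, and the Dvoretzky–Erdős integral test is shown to give a lower envelope at the maximum. The test is exact at interior maxima for Matérn kernels with $\nu<2$ and for fractional Brownian fields, in every dimension.

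## 1 Introduction

In the GP bandit problem, a learner maximizes a sample $f$ of a Gaussian Process on a compact metric space $\mathcal X$ using $n$ noisy evaluations. Let $x^*$ be the maximizer, and define the gaps and the near-optimal sets by
$$\Delta(y)=f(x^*)-f(y),\qquad \mathcal X_\eta=\{y\in\mathcal X:\Delta(y)\le\eta\}.$$
For kernels of Hölder exponent $\alpha$, Shekhar and Javidi (2017) bound the cumulative regret of their tree based algorithm by
$$\tilde{\mathcal O}\big(n^{1-\alpha/(2\alpha+\tilde D)}\big).\tag{1}$$
Here $\tilde D$ is the near-optimality dimension of $f$, the growth exponent of the packing numbers of the sets $\mathcal X_\eta$. On a $D$-dimensional domain they treat it as a random variable in $[0,D]$, and substitute $D$ when comparing rates.

The exponent in (1) thus appears to depend on the fine structure of the sample. We ask how much of the sample one must know to determine it. The answer is that $x^*$ is enough.

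### 1.1 Prior work

The behavior of a GP at its maximum is well understood in two cases. For smooth nondegenerate processes the peak is quadratic (de Freitas et al., 2012), and the Kac–Rice formula describes the process given its maximizer (Taylor et al., 2016). Iwazaki (2025) used quadratic growth to obtain $\tilde{\mathcal O}(\sqrt n)$ regret for GP-UCB under sufficiently smooth Matérn kernels.

The second case is Markovian. Millar (1977) proved zero–one laws at the extremum of a Markov process. Brownian motion splits at its maximum into two meanders (Denisov, 1984), whose laws are equivalent to that of the three-dimensional Bessel process (Imhof, 1984). The test of Dvoretzky and Erdős (1951) therefore gives its lower envelope. Grill et al. (2018) used the same splitting to show that Brownian motion has near-optimality dimension zero.

For general GPs, Ding et al. (2015) studied the number of separated peaks. The closest recent work is by Ota (2026), who proved sharp moment bounds showing that $\mathcal X_\eta$ has diameter $\mathcal O(\sqrt\eta)$ in the metric induced by the process. Ota also showed that the rescaled sets converge to a random ellipsoid. For Matérn kernels with $\nu<2$, our results show that this ellipsoid is a point, and they identify the smaller scale at which $\mathcal X_\eta$ lives.

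Conditioning on $x^*$ disintegrates a measure along the faces of the convex function $f\mapsto\max f$. In $\mathbb R^m$, Caravenna and Daneri (2010) proved that the conditionals of Lebesgue measure on the faces of a convex function are equivalent to Hausdorff measures.

### 1.2 Our contributions

- We prove that a continuous GP conditioned on $x^*$ is log-concave, with covariance dominated by the prior covariance (Theorem 1).
- We deduce that $x^*$ determines the packing number of each near-optimal set, up to a rescaling of the tolerance that depends only on the confidence level. In particular, $\tilde D$ is a function of $x^*$ (Theorem 2).
- For processes with stationary increments, we extend the Dvoretzky–Erdős test beyond the Markov case (Theorem 3). We then compute $\tilde D$ (Corollary 1 and Claim 1).

### 1.3 Toy examples

The first example shows that $\tilde D$ can be random.

**Example 1.** Let $f(x)=Zx^q$ on $[0,1]$, with $Z$ standard normal, $q>1$ and $\alpha=1$. If $Z>0$, then $x^*=1$ and $\tilde D=0$. If $Z<0$, then $x^*=0$, the set $\mathcal X_r$ has length of order $r^{1/q}$, and $\tilde D=1-1/q$.

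The functions maximized at a given point form a convex cone, so log-concavity is immediate when this cone has positive probability. Usually it has probability zero, and then convexity alone is not enough.

**Example 2.** The skew lines $\{(a-tb,\,b+ta,\,t):t\in\mathbb R\}$ partition $\mathbb R^3$ into convex sets. Given the line containing a standard Gaussian vector, $t$ has density proportional to $(1+t^2)e^{-(1+a^2+b^2)t^2/2}$. This density is bimodal when $a^2+b^2<1$.

Section 2 fixes notation and Section 3 presents the main results. Section 4 treats specific kernels, Section 5 gives two extensions, and Section 6 collects the technical tools. Longer proofs are in the appendices.

## 2 Preliminaries

We write $K$ for the covariance of $f$, and $d(x,y)^2=\operatorname{Var}(f(x)-f(y))$. Let $P$ be the law of $f$ on $C(\mathcal X)$, let $\pi$ be the law of $x^*$, and let $P_x$ be a regular conditional law of $f$ given $x^*=x$, with expectation $E_x$. Constants $c,C>0$ may change from line to line.

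**Definition 1.** The packing number $M(S,r)$ is the largest size of a subset of $S$ with pairwise distances at least $r$. The space $\mathcal X$ is *doubling* if, for some $C$ and $q$, we have $M(S,r)\le C\lambda^qM(S,\lambda r)$ for all $S\subset\mathcal X$, $r>0$ and $\lambda\ge1$. For $\alpha>0$, the *near-optimality dimension* is
$$\tilde D=\limsup_{r\to0}\frac{\log M(\mathcal X_{r^\alpha},r)}{\log(1/r)}.$$

Subsets of $\mathbb R^D$ are doubling. The tolerance used by Shekhar and Javidi carries an extra logarithmic factor, which has no effect by the following lemma.

**Lemma 1.** *Let $F(\eta,r)\ge1$ be nondecreasing in $\eta$ and satisfy $F(\eta,r)\le C\lambda^qF(\eta,\lambda r)$ for $\lambda\ge1$. Then $\limsup_{r\to0}\log F(\zeta(r),r)/\log(1/r)$ is the same for every $\zeta(r)=r^{\alpha+o(1)}$, and can be computed along $r=2^{-j}$.*

*Proof.* Take two such functions $\zeta,\zeta'$ and $\epsilon\in(0,1)$. Choose a dyadic $r'\in[r^{1-\epsilon},2r^{1-\epsilon})$. For small $r$ we have $\zeta(r)\le\zeta'(r')$, so $F(\zeta(r),r)\le C(2r^{-\epsilon})^qF(\zeta'(r'),r')$. Let $r\to0$ and then $\epsilon\to0$. ∎

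**Definition 2.** A probability measure $P$ on $C(\mathcal X)$ is *log-concave* if
$$P((1-t)A_0+tA_1)\ge P(A_0)^{1-t}P(A_1)^t\tag{2}$$
for all compact $A_0,A_1$ and $t\in(0,1)$.

By inner regularity, (2) extends to Borel sets $A_0,A_1$, with any Borel superset of their combination on the left.

**Remark 1.** We use the following standard facts.

- Gaussian measures are log-concave. A log-concave law on $\mathbb R$ is a point mass or has a log-concave density (Borell, 1974).
- A probability density $e^{-\theta u^2/2}g(u)$ with $g$ log-concave has variance at most $1/\theta$ (Brascamp and Lieb, 1976).
- If a continuous zero mean GP has polynomial covering numbers in $d$, then almost surely $|f(x)-f(y)|\le Cd\sqrt{\log(1/d)}$ whenever $d=d(x,y)\le1/2$, with a random $C$ (Dudley, 1973).

## 3 Main results

### 3.1 General approach

Averaging two functions with the same maximizer preserves that maximizer. If we replace $\mathcal X$ by a grid, however, the two functions may select different grid points. We repair this by attaching prices to the grid points, chosen so that two given families of functions select each point equally often. Averaging the functions and the prices together preserves the selection, and (2) can be applied cell by cell.

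The prices are those of semi-discrete optimal transport (Aurenhammer et al., 1998). The argument is modeled on the convexity of entropy along generalized geodesics (Ambrosio et al., 2008, Chapter 9).

### 3.2 Assumptions

**A1.** The space $\mathcal X$ is compact, $f$ is a GP with continuous paths and any mean, and $d(x,y)>0$ for $x\neq y$.

Under A1 the maximizer is almost surely unique (Kim and Pollard, 1990, Lemma 2.6). For explicit formulas we add a second assumption.

**A2.** We have $\mathcal X\subset\mathbb R^D$, and $f$ is the restriction of a continuous zero mean GP on $\mathbb R^D$ with stationary increments. For some $\alpha_0>0$, we have $d(0,z)\le C|z|^{\alpha_0}$ when $|z|\le1$.

### 3.3 Conditioning on the maximizer

**Theorem 1.** *Under A1, the following hold for $\pi$-almost every $x$.*

- *The measure $P_x$ is log-concave.*
- *Every finite linear combination $\xi$ of values of $f$ satisfies $E_xe^{\xi-E_x\xi}\le e^{\operatorname{Var}(\xi)/2}$, where $\operatorname{Var}$ is the prior variance. In particular, $\operatorname{Cov}(f\mid x^*=x)\preceq K$.*

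The proof is in Appendix A. To apply the theorem, define the conditional median
$$\bar M_x(\eta,r)=\min\{k:P_x(M(\mathcal X_\eta,r)\le k)\ge1/2\}.$$

**Theorem 2.** *Assume A1. For $\pi$-almost every $x$, all $\eta,r>0$ and all $u\ge1$,*
$$P_x\big(M(\mathcal X_\eta,r)>\bar M_x(u\eta,r)\big)\le\frac1u,\qquad P_x\big(M(\mathcal X_\eta,r)<\bar M_x(\eta/u,r)\big)\le2^{-u}.\tag{3}$$
*If $\mathcal X$ is doubling, then $\tilde D$ is almost surely a deterministic function of $x^*$:*
$$\tilde D=\limsup_{r\to0}\frac{\log\bar M_{x^*}(r^\alpha,r)}{\log(1/r)}.$$

*Proof.* The events $\{M(\mathcal X_\eta,r)\ge k\}$ are closed, by compactness. For almost every $x$, the measure $P_x$ is log-concave and is carried by the cone $A_0$ of functions maximized at $x$.

If $f_0,f_1\in A_0$, the gaps of $(1-t)f_0+tf_1$ are at least $t$ times those of $f_1$. Its $t\eta$-optimal set is therefore contained in the $\eta$-optimal set of $f_1$. Applying (2) with $A_1=A_0\cap\{M(\mathcal X_\eta,r)\le k\}$ gives
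$$P_x\big(M(\mathcal X_{t\eta},r)\le k\big)\ge P_x\big(M(\mathcal X_\eta,r)\le k\big)^t.\tag{4}$$

Take $t=1/u$. At tolerance $u\eta$ with $k=\bar M_x(u\eta,r)$, we get the first bound in (3), since $1-2^{-1/u}\le1/u$. At tolerance $\eta$ with $k=\bar M_x(\eta/u,r)-1$, we get the second.

Finally, apply (3) with $r=2^{-j}$, $\eta=r^\alpha$ and $u=j^2$. The Borel–Cantelli lemma and Lemma 1 give the formula, because medians inherit the monotonicity and doubling of $M$. ∎

**Remark 2.** No property of the kernel or the domain enters (3). Inequality (4) is asymptotically an equality for many independent standard normals with $k=1$, since the rescaled gap between the two largest is asymptotically exponential. The same argument gives $P_x(\Delta\ge t\phi)\ge P_x(\Delta\ge\phi)^t$ for any function $\phi\ge0$. Letting $t\to0$ yields a zero–one law: the event that $\Delta\ge c\phi$ for some $c>0$ has $P_x$-probability $0$ or $1$.

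### 3.4 Processes with stationary increments

The relevant scale is the standard deviation $s(z)$ of the second difference
$$Q_x(z)=2f(x)-f(x+z)-f(x-z).$$
By the parallelogram law, $s(z)^2=4d(0,z)^2-d(0,2z)^2$. For a stationary kernel this equals $6K(0)-8K(z)+2K(2z)$.

**Theorem 3.** *Assume A1 and A2, and let $\varphi:[1,\infty)\to(0,\infty)$ be nonincreasing. Write $s=s(y-x^*)$, and read the bounds below as $0$ when $s=0$. The following hold almost surely.*

*(a) If $\int_1^\infty\varphi<\infty$, then for all $y\in\mathcal X$ sufficiently close to $x^*$,*
$$\Delta(y)\ge s\,\varphi(\log(1/s)).\tag{5}$$

*(b) Suppose $\int_1^\infty\varphi=\infty$, and $s(z)\asymp|z|^\nu$ near $0$ for some $\nu\in(0,2)$. If $x^*$ is an interior point of $\mathcal X$, then (5) fails along a sequence $y\to x^*$.*

*(c) For a random $C$, we have $\Delta(y)\le Cs\sqrt{\log(1/s)}$ for all $y\in\mathcal X$ near $x^*$ such that $2x^*-y\in\mathcal X$.*

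The proof is in Appendix C. Part (a) needs no isotropy, spectral density or local nondeterminism, and it allows $x^*$ to lie on the boundary.

**Corollary 1.** *Assume A1 and A2, and put $B_\eta=\{|z|\le1:s(z)\le\eta\}$. Almost surely,*
$$\tilde D\le\limsup_{r\to0}\frac{\log M(B_{r^\alpha},r)}{\log(1/r)},$$
*with equality when $x^*$ is an interior point.*

*Proof.* The sets $\mathcal X_\eta$ shrink to $x^*$. Part (a) with $\varphi(u)=u^{-2}$ gives $\mathcal X_\eta\subset x^*+B_{\eta\log^2(1/\eta)}$ for small $\eta$.

If $x^*$ is interior, part (c) gives an $r_0>0$ such that $\mathcal X_\eta$ contains $x^*+(B_{\eta/\log(1/\eta)}\cap\{|z|\le r_0\})$ for small $\eta$. Since $\sqrt s$ is subadditive (Section 6), $B_\eta$ is covered by a bounded number of translates of $B_{4\eta}\cap\{|z|\le r_0\}$. Lemma 1 completes the proof. ∎

## 4 Discussion

### 4.1 The dimension for Matérn kernels

For the usual kernels, the function in Theorem 2 is explicit on the boundary as well.

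**Claim 1.** *Let $f$ be a zero mean Matérn-$\nu$ process on $[0,1]^D$, where $\nu=\infty$ denotes the squared exponential kernel. Take $\alpha=\min(\nu,1)$, and let $k$ be the number of coordinates of $x^*$ in $(0,1)$. Almost surely,*
$$\tilde D=k\Big(1-\frac{\min(\nu,1)}{\min(\nu,2)}\Big).$$

*Proof.* For finite $\nu$, the spectral measure $\mu$ has density of order $(1+|\omega|)^{-2\nu-D}$. By (6) below,
$$c\int_{|\omega|\le1/|z|}\langle z,\omega\rangle^4\,d\mu\le s(z)^2\le16\int\min(1,|z||\omega|)^4\,d\mu.$$
Thus $s(z)$ has order $|z|^\nu$ for $\nu<2$, order $|z|^2\sqrt{\log(1/|z|)}$ for $\nu=2$, and order $|z|^2$ for $2<\nu\le\infty$. For $\nu\le1$, Corollary 1 gives $\tilde D=0$.

For $\nu>1$ the paths are $C^1$. Fix a face of the cube and a coordinate $i$ that is constant on it. Since $K$ is even in that coordinate, the restrictions of $\partial_if$ and $f$ to the face are independent. Hence $\partial_if\ne0$ almost surely at the maximizer over that face.

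It follows that all inward normal derivatives at $x^*$ are negative. If $y$ is near $x^*$, and $y'$ is its projection onto the $k$-dimensional face containing $x^*$, then $\Delta(y)\ge\Delta(y')+c|y-y'|$.

By Theorem 3(a) and (c), $\mathcal X_r$ therefore contains a $k$-dimensional ball of radius $r^{1/\min(\nu,2)+o(1)}$, and lies within distance $r/c$ of another such ball. Counting $r$-separated points proves the claim. ∎

For $\nu\le1$, which includes the exponential kernel, the exponent in (1) is thus $1/2$ in every dimension. For $\nu=3/2$ it is at most $(D+3)/(D+6)$. For $\nu\ge2$ and an interior maximizer it is exactly $(D+2)/(D+4)$, so no better estimate of $\tilde D$ can bring (1) down to the rate of Iwazaki (2025).

The kernels with $\nu=3/2$ and $\nu=5/2$ induce equivalent metrics $d$, yet their interior dimensions are $D/3$ and $D/2$. Knowing $d$ up to constants therefore does not determine $\tilde D$.

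### 4.2 A common integral test for rough kernels

Theorem 3(b) covers Matérn kernels with $\nu<2$. It also covers fractional Brownian fields of index $\nu<1$, for which $s(z)^2=(4-4^\nu)|z|^{2\nu}$. Multiplying $\varphi$ by a constant does not affect its integrability. Hence, almost surely at an interior maximizer,
$$\liminf_{z\to0}\frac{\Delta(x^*+z)\,\log^p(1/|z|)}{|z|^\nu}=\begin{cases}0,&p\le1,\\ \infty,&p>1.\end{cases}$$
The critical power $p=1$ is the Brownian one, for every dimension and every $\nu<2$. This includes processes with continuously differentiable paths.

## 5 Extensions

### 5.1 Posteriors

After finitely many adaptive evaluations with nondegenerate Gaussian noise, the posterior still satisfies A1. Predictive entropy search (Hernández-Lobato et al., 2014) approximates the law of $f(y)$ given both the data and $x^*$. By Theorem 1, this law is log-concave, and its variance is at most the posterior variance at $y$. The variance bound holds for almost every individual value of $x^*$, whereas the law of total variance gives it only on average.

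### 5.2 Faces of a convex function

The proof of log-concavity does not use Gaussianity, and so it also applies in the setting of Caravenna and Daneri (2010).

**Corollary 2.** *If $Y$ has a log-concave density on $\mathbb R^m$ and $u:\mathbb R^m\to\mathbb R$ is convex, then the law of $Y$ given $\nabla u(Y)$ is almost surely log-concave.*

*Proof.* By restricting to increasing balls, we may assume that $Y$ lies in the interior of a closed ball $B$. Let $\mathcal X$ be a closed ball containing all subgradients of $u$ on $B$, and put
$$f(p)=\langle Y,p\rangle-\max_{y\in B}\big(\langle y,p\rangle-u(y)\big).$$
The maximizers of $f$ are the subgradients of $u$ at $Y$, and $f$ is an injective affine image of $Y$. Apply Proposition 1 below. ∎

## 6 Technical Results

We begin with the general form of Theorem 1, proved in Appendix A.

**Proposition 1.** *Let $P$ be log-concave on $C(\mathcal X)$, with $E\|f\|_\infty<\infty$ and an almost surely unique maximizer. Suppose $f(x)-f(y)$ has no atoms when $x\ne y$. Then $P_x$ is log-concave for $\pi$-almost every $x$.*

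The next observation is a form of the polyhedral lemma of Lee et al. (2016).

**Lemma 2.** *Let $U,V_1,\dots,V_m$ be jointly Gaussian, with $U$ standard normal and $\operatorname{Cov}(U,V_i)\ge0$. Suppose $\mathcal A=\{V_i\ge b_i\text{ for all }i\}$ has positive probability and implies $U\ge b$. Given $\mathcal A$, the variable $U$ stochastically dominates a standard normal conditioned to be at least $b$.*

*Proof.* Condition on the residuals $V_i-\operatorname{Cov}(U,V_i)U$, which are independent of $U$. Then $\mathcal A$ is empty or has the form $\{U\ge b'\}$ with $b'\ge b$. ∎

For the rest of this section, assume A1 and A2. The spectral representation of processes with stationary increments (Yaglom, 1957) gives a symmetric measure $\mu$, with $\int\min(1,|\omega|^2)\,d\mu<\infty$, such that
$$\operatorname{Cov}(Q_x(z),Q_x(w))=2\operatorname{Cov}\big(Q_x(z),f(x)-f(x+w)\big)=\int\psi_z\psi_w\,d\mu\ge0.\tag{6}$$
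Here $\psi_z(\omega)=|e^{i\langle z,\omega\rangle}-1|^2$. In particular, $\sqrt{s(z)}=\|e^{i\langle z,\cdot\rangle}-1\|_{L^4(\mu)}$ is subadditive.

A *test variable* is a finite sum $\xi_x=\sum_zc_zQ_x(z)$ with $c_z\ge0$. We write $v$ for its variance, and define its *profile* by
$$H(w)=\tfrac12\operatorname{Cov}(\xi_0,Q_0(w)).$$
By (6), $H$ is nonnegative and even, and $\sqrt H$ is subadditive. Also $\operatorname{Cov}(\xi_x,f(\cdot))$ equals $-H(\cdot-x)$ up to an additive constant. So for every event $\mathcal B$ unaffected by adding constants to $f$, the Cameron–Martin formula gives
$$P\big(f+H(\cdot-x)\in\mathcal B\big)=E\big[\mathbf 1_{\mathcal B}(f)\,e^{-\xi_x-v/2}\big].\tag{7}$$

**Proposition 2.** *Let $\hat x$ maximize $f$ over a finite set $S\subset\mathcal X$. For every test variable,*
$$P\big(f(\hat x)-f(y)\ge H(y-\hat x)\text{ for all }y\in S\big)=Ee^{-\xi_{\hat x}-v/2}\ge1-\sqrt{2v\log|S|}-\frac v2.$$

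*Proof.* If $f+H(\cdot-x)$ is maximized over $S$ at $x$, then so is $f$, because $H\ge0$. These events are therefore almost surely disjoint as $x$ ranges over $S$, and their union is the event in question. Sum (7) over $x$. Then use $e^{-u}\ge1-u$ and $E\max_{x\in S}\xi_x\le\sqrt{2v\log|S|}$. ∎

A translation chosen according to the maximizer also appears in Ding et al. (2015, Lemma 2.2). To use Proposition 2, we need a single profile that is large in all directions and at all scales above a cutoff.

**Proposition 3.** *Fix $R\ge1$. For every sufficiently small $\tau$, there is a test variable with $v\le1$ such that*
$$H(w)\ge\frac{c\,s(w)}{\sqrt{\log(1/\tau)}}-C\tau\qquad\text{for all }|w|\le R.$$
*The constants do not depend on $\tau$.*

The proof is in Appendix B.

## 7 Conclusion

We showed that conditioning on the maximizer preserves log-concavity, and hence that the near-optimality dimension of a GP is a function of its maximizer. For stationary increments we computed this function in the interior and extended the Dvoretzky–Erdős test. We have not determined the exact lower envelope at the critical smoothness $\nu=2$, and we do not claim that the logarithm in Theorem 3(c) is sharp.

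## Appendix A. Proofs of Proposition 1 and Theorem 1

### A.1 Proof of Proposition 1

Fix $t\in(0,1)$ and Borel sets $A_0,A_1,A$ with $(1-t)A_0+tA_1\subset A$. We first show that
$$P_x(A)\ge P_x(A_0)^{1-t}P_x(A_1)^t\quad\text{for }\pi\text{-almost every }x.\tag{8}$$
If this fails, there are rationals $a_0,a_1>0$ and a compact set $F$ with $\pi(F)>0$ on which
$$P_x(A_0)\ge a_0,\qquad P_x(A_1)\ge a_1,\qquad P_x(A)<a:=a_0^{1-t}a_1^t.\tag{9}$$

**Step 1: equalizing the laws of the maximizer.** For $i=0,1$, define
$$\lambda_i(df)=\frac{a_i}{P_{x^*}(A_i)}\,\mathbf 1\{f\in A_i,\ x^*\in F\}\,P(df).$$
Then $\lambda_i\le P(\cdot\cap A_i)$, and $\lambda_i(x^*\in F')=a_i\pi(F')$ for Borel $F'\subset F$.

Fix $\delta>0$. Up to a null set, partition $F$ into Borel sets $F_1,\dots,F_J$ of diameter at most $\delta$, with masses $p_j=\pi(F_j)>0$. Choose $x_j\in F_j$.

**Step 2: choosing prices.** For $w\in\mathbb R^J$, put
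$$C_j(w)=\{f:f(x_j)-w_j>f(x_k)-w_k\text{ for all }k\ne j\}.$$
These sets are disjoint, and they cover $C(\mathcal X)$ up to a $P$-null set. Consider the convex function
$$\Phi_i(w)=\int\max_j\big(f(x_j)-w_j\big)\,d\lambda_i+a_i\sum_jp_jw_j.$$
It is unchanged when the same constant is added to all prices. On $\{\min_jw_j=0\}$ it is at least $a_i\sum_jp_jw_j-E\|f\|_\infty$, so it has a minimizer $w^i$. Ties have measure zero, so $\Phi_i$ is differentiable. Setting its gradient to zero gives
$$\lambda_i(C_j(w^i))=a_ip_j\quad\text{for all }j.\tag{10}$$

**Step 3: the selected points are nearly optimal.** The cells $C_j(w^i)$ maximize $f(x_j)-w_j^i$ pointwise, so
$$\sum_j\int_{C_j(w^i)}\big(f(x_j)-w_j^i\big)\,d\lambda_i\ge\sum_j\int_{\{x^*\in F_j\}}\big(f(x_j)-w_j^i\big)\,d\lambda_i.$$
The prices cancel by (10). Subtracting both sides from $\int\max f\,d\lambda_i$ gives
$$\sum_j\int_{C_j(w^i)}\Delta(x_j)\,d\lambda_i\le\sum_j\int_{\{x^*\in F_j\}}\Delta(x_j)\,d\lambda_i\le W(\delta).$$
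Here $W(\delta)$ is the expected modulus of continuity of $f$ at distance $\delta$, which tends to $0$ by dominated convergence.

Fix $\epsilon>0$. The sets $G_j=\{f:\max f-f(x_j)\le\epsilon\}$ are convex. Define $\theta_{ij}\in[0,1]$ by $\lambda_i(C_j(w^i)\cap G_j)=a_ip_j\theta_{ij}$. Markov's inequality gives
$$\sum_jp_j(1-\theta_{ij})\le\frac{W(\delta)}{a_i\epsilon}.\tag{11}$$

**Step 4: averaging.** Let $w=(1-t)w^0+tw^1$. Then
$$(1-t)\big(A_0\cap C_j(w^0)\cap G_j\big)+t\big(A_1\cap C_j(w^1)\cap G_j\big)\subset A\cap C_j(w)\cap G_j.$$
By log-concavity of $P$, the right side has probability at least $ap_j\min(\theta_{0j},\theta_{1j})$. These sets are disjoint, and each is contained in $A\cap\{\min_F\Delta\le\epsilon\}$. Summing and using (11),
$$P\big(A\cap\{\min_F\Delta\le\epsilon\}\big)\ge a\Big(\pi(F)-\frac{W(\delta)}{\epsilon}\Big(\frac1{a_0}+\frac1{a_1}\Big)\Big).$$
Let $\delta\to0$ and then $\epsilon\to0$. Since $F$ is compact and the maximizer is unique, we obtain $P(A\cap\{x^*\in F\})\ge a\pi(F)$. This contradicts (9) and proves (8).

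**Step 5: a single null set.** Consider finite unions of closed balls in $C(\mathcal X)$, with rational radii and centers in a countable dense set. Their Minkowski combinations are again finite unions of closed balls. Outside one null set of $x$, (8) holds for all pairs of such sets and all rational $t$.

Given compact $A_0,A_1$ and any $t$, cover each $A_i$ by such a union contained in its $1/m$-neighborhood, and take rationals $t_m\to t$. The corresponding combinations eventually lie in any given neighborhood of the compact set $(1-t)A_0+tA_1$. Passing to the limit gives (2) for $P_x$. ∎

### A.2 Proof of Theorem 1

The first statement is Proposition 1. For the second, the case of zero variance is trivial, so normalize $\xi$ to be standard normal under $P$.

For $\theta\in(0,1)$, the probability measure proportional to $e^{\theta\xi^2/2}P$ is Gaussian and satisfies A1. Its conditional laws are proportional to $e^{\theta\xi^2/2}P_x$, and they are log-concave by the first statement. Under $P_x$, therefore, $\xi$ is constant or has a density $e^{-\theta u^2/2}g(u)$ with $g$ log-concave.

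Every exponential tilt of such a density has the same form. By the Brascamp–Lieb inequality, $\lambda\mapsto\log E_xe^{\lambda\xi}$ has second derivative at most $1/\theta$. Integrate twice and let $\theta\uparrow1$ along rationals.

One null set serves all $\xi$ with rational coefficients and points in a countable dense subset of $\mathcal X$. Since $E_x\|f\|_\infty<\infty$ almost everywhere, Fatou's lemma extends the bound to all $\xi$. ∎

## Appendix B. Proof of Proposition 3

Let $\Lambda=\tau^{1/\alpha_0}\mathbb Z^D$ and $\mathcal Z=\{z\in\Lambda:|z|\le R+1,\ s(z)\ge\tau\}$. Each $w$ with $|w|\le R$ has a nearest lattice point $z$ satisfying
$$\|Q_0(w)-Q_0(z)\|_{L^2}\le2d(w,z)\le C\tau.\tag{12}$$
If $\mathcal Z$ is empty, $\xi=0$ therefore suffices. Otherwise define
$$\mathcal A_x=\{Q_x(z)\ge-\tau\text{ for all }z\in\mathcal Z\}.$$
Its probability $p$ does not depend on $x$.

**Step 1: $p\ge\tau^C$.** The oscillations of $f$ over unit lattice cubes are identically distributed and have Gaussian tails. By the Borel–Cantelli lemma, $\sup_x|f(x)-f(0)|/(1+|x|)^{3/2}$ is almost surely finite. Choose $b\ge1$ that bounds it with probability at least $1/2$.

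Put $\kappa=\tau/(2(R+1)^2)$. On that event, $f(x)-\kappa|x|^2$ has a maximizer $x$ over $\Lambda$. Comparison with $0$ gives $|x|\le8b^2/\kappa^2$. Comparison with $x\pm z$ gives $Q_x(z)\ge-2\kappa|z|^2\ge-\tau$ for $z\in\mathcal Z$. So with probability at least $1/2$, the event $\mathcal A_x$ holds at one of at most $\tau^{-C}$ lattice points, and a union bound applies.

**Step 2: a convex hull stays away from zero.** Put $U_z=Q_0(z)/s(z)$ for $z\in\mathcal Z$. By (6) and Lemma 2, with $Z$ standard normal,
$$E[U_z\mid\mathcal A_0]\ge E[Z\mid Z\ge-1]>1/4.$$
Let $V$ be the element of least variance $\varsigma^2\le1$ in the convex hull of the $U_z$. Jensen's inequality gives $e^{\lambda E[V\mid\mathcal A_0]}\le e^{\lambda^2\varsigma^2/2}/p$ for all $\lambda>0$. Hence
$$1/4\le E[V\mid\mathcal A_0]\le\varsigma\sqrt{2\log(1/p)},$$
and so $\varsigma\ge c/\sqrt{\log(1/\tau)}$.

**Step 3: the profile.** Minimality of $V$ gives $E[VU_z]\ge\varsigma^2$ for all $z\in\mathcal Z$. The test variable $\xi_0=V/\varsigma$ thus has $v=1$ and $2H(z)\ge\varsigma s(z)$ on $\mathcal Z$. At the other lattice points with $|z|\le R+1$, we have $2H(z)\ge0\ge\varsigma s(z)-\tau$. Inequality (12) extends the bound to all $|w|\le R$. ∎

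## Appendix C. Proof of Theorem 3

Fix $R\ge\max(1,\operatorname{diam}\mathcal X)$.

### C.1 Part (a)

After adding $u^{-2}$ to $\varphi$, we may assume $\varphi(u)\ge u^{-2}$. For large $k$ and a constant $A$ to be chosen, set
$$L_k=2^k,\qquad\tau_k=e^{-L_k},\qquad t_k=A\sqrt{L_k}\,\varphi(L_k/4).$$
Let $S_k\subset\mathcal X$ be a $\tau_k^{2/\alpha_0}$-net with $\log|S_k|\le CL_k$, and let $\hat x_k$ maximize $f$ over $S_k$.

Multiply the test variable of Proposition 3 at level $\tau_k$ by $t_k$, and apply Proposition 2. The failure probabilities are at most $Ct_k\sqrt{L_k}+t_k^2/2$. They are summable, because $\sum_k2^k\varphi(2^{k-2})<\infty$. Also $t_k\to0$.

Almost surely for large $k$, moving a point to its nearest net point changes both $f$ and $s(\cdot-\hat x_k)$ by at most $\tau_k$. So almost surely, for all large $k$ and all $y\in\mathcal X$,
$$\Delta(y)\ge cA\,\varphi(L_k/4)\,s(y-\hat x_k)-C\tau_k.$$
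Add this inequality at $y$ and at $x^*$, and use $s(y-x^*)\le2s(y-\hat x_k)+2s(x^*-\hat x_k)$. With $A=4/c$, we obtain
$$\Delta(y)\ge2\varphi(L_k/4)\,s-2C\tau_k.$$

For small $s>0$, put $\ell=\log(1/s)$ and choose $k$ with $2\ell\le L_k<4\ell$. Then $\varphi(L_k/4)\ge\varphi(\ell)$, and $2C\tau_k\le2Cs^2\le s\ell^{-2}\le s\varphi(\ell)$. This proves (5). ∎

### C.2 Part (b)

For $z\ne0$, write $j(z)=\max(1,\lceil\log_2(1/|z|)\rceil)$. Put $\bar\varphi(u)=\varphi(3u)+u^{-2}$, which is nonincreasing and not integrable. Define the open sets
$$O_k=\{x:\operatorname{dist}(x,\mathbb R^D\setminus\mathcal X)>2^{-k}\}.$$

Suppose that, with positive probability, $x^*$ is interior and (5) holds near $x^*$. By part (a), (5) also holds for $u^{-2}$. Moreover, $\log(1/s(z))\le3j(z)$ for small $z$, and $\Delta$ is bounded below away from $x^*$. Hence there are $c_0>0$ and a large $k_0$ such that
$$\mathcal E=\big\{x^*\in O_{k_0},\ \ \Delta(x^*+z)\ge c_0|z|^\nu\bar\varphi(j(z))\text{ whenever }z\ne0,\ x^*+z\in\mathcal X\big\}$$
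has positive probability. We show that $P(\mathcal E)=0$.

**Step 1: correlations decay across scales.** When $|\omega|\ge\lambda$, the average of $\psi_z(\omega)^2$ over $|z|\le1/\lambda$ is bounded below. Thus $\mu(|\omega|\ge\lambda)\le C\lambda^{-2\nu}$ for $\lambda\ge1$.

Let $\beta=\min(\nu,2-\nu)/2$. Use $\psi_z(\omega)\le4\min(1,|z||\omega|)^2$ and split the frequencies into dyadic shells. For $0<|z|,|w|\le R$, this gives
$$\int\psi_z\psi_w\,d\mu\le C|z|^\nu|w|^\nu\sum_{i\ge0}2^{-2\beta|i-j(z)|-2\beta|i-j(w)|}\le C|z|^\nu|w|^\nu2^{-\beta|j(z)-j(w)|}.\tag{13}$$
For a fixed $\gamma\in(\nu,\min(2\nu,2))$, the same tail bound gives
$$\int\psi_z\,d\mu\le C|z|^\gamma.\tag{14}$$

**Step 2: a test variable.** Let $z_k=2^{-k}e_1$ and $Y_k(x)=Q_x(z_k)/s(z_k)$. For $m>k_0$ and $\theta>0$, put
$$\xi^{(m)}_x=\theta\sum_{k=k_0+1}^m\bar\varphi(2k)\,Y_k(x).$$
By (13), its profile satisfies, uniformly in $m$,
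$$H(z)\le C\theta|z|^\nu\sum_{k>k_0}\bar\varphi(2k)2^{-\beta|k-j(z)|}\le C\theta|z|^\nu\bar\varphi(j(z)).$$
The last inequality uses monotonicity for $k\ge j(z)/2$. The remaining terms sum to at most $C2^{-\beta j(z)/2}\le Cj(z)^{-2}$.

Fix $\theta$ small enough that $\Delta\ge2H(\cdot-x^*)$ on $\mathcal E$ for every $m$. Since the functions $\psi_{z_k}$ are bounded, (14) also gives $H(z)\le C_m|z|^\gamma$.

**Step 3: an upper bound on $P(\mathcal E)$.** Fix $m$ and work on $\mathcal E$. Let $x$ be a point of $\epsilon\mathbb Z^D$ nearest to $x^*$, and let $y$ be any maximizer of $f+H(\cdot-x)$ over $\mathcal X$. Subadditivity of $\sqrt H$ gives
$$\Delta(y)\le H(y-x)-H(x^*-x)\le\tfrac32H(y-x^*)+2H(x^*-x)\le\tfrac34\Delta(y)+2H(x^*-x).$$
Hence $\Delta(y)\le C_m\epsilon^\gamma$.

On $\mathcal E$, every point at distance at least $\epsilon$ from $x^*$ has gap at least $c\epsilon^\nu/\log^2(1/\epsilon)$. As $\gamma>\nu$, it follows for small $\epsilon$ that $|y-x^*|\le\epsilon$, and so $|y-x|\le2\epsilon\sqrt D$. A union bound and (7) give
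$$P(\mathcal E)\le\sum_xE\Big[\mathbf 1\{|x^*-x|\le2\epsilon\sqrt D\}\,e^{-\xi_x^{(m)}}\Big],$$
where $x$ ranges over the grid points within $\epsilon\sqrt D$ of $O_{k_0}$.

At most $C_D$ of these indicators are nonzero at once, where $C_D$ depends only on $D$. The process $\xi^{(m)}$ is continuous, and its supremum norm on a compact set has Gaussian tails. Letting $\epsilon\to0$, dominated convergence gives
$$P(\mathcal E)\le C_D\,E\Big[\mathbf 1\{x^*\in O_{k_0+1}\}\,e^{-\xi^{(m)}_{x^*}}\Big].\tag{15}$$

**Step 4: the exponent diverges.** On $\{x^*\in O_{k_0+1}\}$ we have $Y_k(x^*)\ge0$ for $k>k_0$, because $x^*\pm z_k\in\mathcal X$. We claim that
$$P\big(x^*\in O_{k_0+1},\ Y_k(x^*)<\delta\big)\le\delta\quad\text{for all }\delta>0.\tag{16}$$

To see this, let $\hat x$ maximize $f$ over $2^{-i}\mathbb Z^D\cap\mathcal X$, with $i\ge k$. For a grid point $x\in O_{k_0+1}$, the event $\{\hat x=x\}$ implies $Y_k(x)\ge0$. By (6) and Lemma 2, the conditional probability of $Y_k(x)<\delta$ is at most $P(|Z|<\delta)\le\delta$. Sum over $x$. When $x^*$ is interior, $\hat x\to x^*$ as $i\to\infty$, so Fatou's lemma proves (16).

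We finish with the argument of Jeulin's lemma (Jeulin, 1982). Suppose that, for some finite $T$, the event
$$\mathcal B=\Big\{x^*\in O_{k_0+1},\ \sum_{k>k_0}\bar\varphi(2k)Y_k(x^*)\le T\Big\}$$
has probability $b>0$. By (16) with $\delta=b/2$, we have $E[Y_k(x^*)\mathbf 1_{\mathcal B}]\ge b^2/4$. Then $T\ge(b^2/4)\sum_k\bar\varphi(2k)=\infty$, which is impossible.

Therefore $\xi^{(m)}_{x^*}\uparrow\infty$ almost surely on $\{x^*\in O_{k_0+1}\}$. Letting $m\to\infty$ in (15) gives $P(\mathcal E)=0$. ∎

### C.3 Part (c)

If $x^*\pm z\in\mathcal X$, then
$$\Delta(x^*+z)\le\Delta(x^*+z)+\Delta(x^*-z)=Q_{x^*}(z).$$
By A2, the process $(x,z)\mapsto Q_x(z)$ on $\mathcal X\times\{|z|\le1\}$ has polynomial covering numbers in its own metric. It vanishes at $(x,0)$, whose distance from $(x,z)$ is $s(z)$. Dudley's bound in Remark 1 completes the proof. ∎
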